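\documentclass[review]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[toc,page,title]{appendix}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\newcommand{\Pl}{\mathit{Pl}}
\newcommand{\pl}{\mathit{pl}}
\newcommand{\Bel}{\mathit{Bel}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathsf{H}}

\begin{document}
\begin{frontmatter}

\title{Approximating belief functions with quasi-polynomially many focal points, and the limits of sparse conjunctive decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Dempster-Shafer Theory, the conjunctive decomposition of a belief function can be computed on its \textit{focal points}, the intersections of its focal sets. On a frame of $n$ states, however, $n$ focal sets may already generate $2^n-1$ focal points. We show that every belief function can be replaced, with relative error at most $\eps$ on all plausibilities, by one that has $\exp(O(\eps^{-1}\ln^2(n/\eps)))$ focal points and at most as many nontrivial decomposition weights. For large $n$ and $n^{-1/2}\le\eps\le\eps_0$, where $\eps_0$ is an absolute constant, this number of focal points is optimal in the worst case, up to the constant in the exponent. Working with weights alone has a similar limit: for $1/n\le\eps\le\eps_0$, some belief functions need $(2\eps n)^{\Omega(1/\eps)}$ weights. Two natural variants are far more expensive. An approximation that never underestimates a plausibility may need $2^{n^{1-o(1)}}$ focal points at absolute error $1/10$. An approximation of all commonalities within $10^{-4}$ may need $2^{\Omega(n)}$ weights, although $O(n)$ weights always suffice if negative masses are tolerated.
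\end{abstract}

\end{frontmatter}

\section{\textbf{Introduction}}

Dempster-Shafer Theory (DST) \cite{shafer} describes evidence about an unknown state by distributing mass over subsets of a frame of $n$ states. The subsets that receive mass are the \textit{focal sets}. The same evidence can be described by the weights of its conjunctive decomposition \cite{smets}, on which the cautious rule for dependent sources is defined \cite{cautious}. Passing from one description to the other with the Fast M\"obius Transform \cite{kennes} takes $O(n2^n)$ operations. Two lines of work try to avoid this exponential cost, one exact and one approximate.

The \textit{exact} line is that of Chaveroche, Davoine and Cherfaoui \cite{focal,gretsi}. They proved that these transformations can be carried out on the intersections of focal sets, which they named \textit{focal points}. In particular, every weight different from 1 sits on a focal point. The cost then depends on the number of focal points, which can still be exponential in $n$. They also suggested basing new approximation methods on the weights themselves, and observed on an example that deleting a weight can create a negative mass \cite[Section 4.3]{focal}.

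The \textit{approximate} line reduces the number of focal sets, by discarding or merging them \cite{tessem,dubois,innerouter,afifi}. Strong guarantees are known here, because a plausibility function is a coverage function. Keeping $O(n^2/\eps^2)$ reweighted focal sets preserves all plausibilities within a factor $1\pm\eps$ \cite{sketch}, and nearly linearly many are enough \cite{norms}. Unfortunately, this does not control focal points: every accurate selection of the original focal sets may generate exponentially many (Example \ref{ex:select}). To our knowledge, no general subexponential bound was known on the number of focal points, or of weights, of an accurate approximation.

This article determines how many focal points are needed. Every belief function has an approximation of relative error $\eps$ with
\[
\exp\big(O(\eps^{-1}\ln^2(n/\eps))\big)
\]
focal points and weights (Theorem \ref{th:upper}). For $n^{-1/2}\le\eps\le\eps_0$ and large $n$, the order of this exponent is the best possible for focal points (Theorem \ref{th:fp}). If plausibilities may only increase, then $2^{n^{1-o(1)}}$ focal points can be necessary at error $1/10$ (Theorem \ref{th:outer}).

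We then turn to the approximation by weights proposed in \cite{focal}. Since $n$ weights can generate $2^n$ focal points, lower bounds for weights require a different argument. We prove that $(2\eps n)^{\Omega(1/\eps)}$ weights can be necessary for $1/n\le\eps\le\eps_0$ (Theorem \ref{th:weights}). Hence no method achieves $f(\eps)\,n^{K}$ weights with a fixed exponent $K$. We also prove that negative masses are unavoidable when commonalities are approximated by few weights: at accuracy $10^{-4}$, forbidding them raises the worst-case number of weights from linear to exponential (Theorem \ref{th:negative}).

Section \ref{sec:back} fixes the notation. Section \ref{sec:fp} treats focal points and the resulting algorithms. Section \ref{sec:w} treats weights, and section \ref{sec:concl} concludes. The proofs are gathered in the appendix.

\section{\textbf{Background of our method}}\label{sec:back}

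Let $\Omega$ be a frame of $n\ge2$ states. We write $[P]$ for the indicator of a statement $P$, and $(z)_j=z(z-1)\cdots(z-j+1)$. The positive constants $c$ and $\eps_0$ are absolute and may differ between statements.

\subsection{\textbf{Mass, plausibility and commonality}}

A \textit{mass function} $m$ is the distribution of a random nonempty set $X\subseteq\Omega$. Its plausibility, belief and commonality functions are
\[
\Pl(A)=\Prob(X\cap A\ne\emptyset),\quad \Bel(A)=1-\Pl(\Omega\setminus A),\quad q(A)=\Prob(A\subseteq X).
\]
We put $\pl(\omega)=\Pl(\{\omega\})$. The \textit{core} of $m$ is the union of its focal sets. Primed symbols refer to a second mass function $m'$.

Dempster's combination $m_1\oplus\dots\oplus m_s$ is the distribution of the intersection of independent sets $X_i\sim m_i$, conditioned on being nonempty. It is defined when this event has positive probability.

\subsection{\textbf{Focal points and decomposition weights}}

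A \textit{focal point} of $m$ is the intersection of a nonempty family of focal sets. We note $\FP(m)$ their number.

We call $m$ \textit{decomposable} if its core $C$ is a focal set. This is the class for which \cite[Section 4.2]{focal} defines the conjunctive decomposition, and it contains the classical case $m(\Omega)>0$. The weight function $w:2^C\to(0,\infty)$ is then uniquely determined by
\begin{align}\label{eq:w}
\forall E\subseteq C,\quad q(E)=\prod_{E\subseteq F\subseteq C}w(F)^{-1}.
\end{align}
We note $W(m)=|\supp(w-1)|$ the number of \textit{nontrivial} weights. They may be smaller or larger than 1. Allowing mass on $\emptyset$ before normalization would only affect $w(\emptyset)$ and $w(C)$.

\begin{property}[\textit{Computing on focal points} {\cite[Theorem 1 and Corollary 1]{focal}}]\label{pr:focal}
Let $m$ be decomposable with core $C$, possibly with mass on $\emptyset$. Let $\mathcal L\subseteq 2^C$ be closed under intersection and contain $C$. Then $\mathcal L$ contains $\supp(m)$ if and only if it contains $\supp(w-1)$. In that case, $m$ and $w$ can be computed from each other in a number of operations polynomial in $n$ and $|\mathcal L|$. In particular, $W(m)\le\FP(m)$.
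\end{property}

\begin{example}\label{ex:co}
Let $m$ give mass $1/n$ to each set $\Omega\setminus\{\omega\}$. Every proper subset of $\Omega$ is a focal point, so $\FP(m)=2^n-1$. The commonality function is $q(E)=1-|E|/n$.
\end{example}

\subsection{\textbf{Approximation of a belief function}}

\begin{definition}[\textit{Approximations}]
A mass function $m'$ is a \textit{relative $\eps$-approximation} of $m$ if $|\Pl'(A)-\Pl(A)|\le\eps\Pl(A)$ for all $A\subseteq\Omega$. It is an \textit{absolute $\eps$-approximation} if $|\Pl'(A)-\Pl(A)|\le\eps$ for all $A$. It is \textit{inner} if $\Pl'\le\Pl$ and \textit{outer} if $\Pl'\ge\Pl$.
\end{definition}

A relative approximation is an absolute one, and then all beliefs are within $\eps$ too. Our upper bounds use the relative notion and our lower bounds the absolute one, so each holds for both. Relative error has the advantage of surviving later fusion, whatever the conflict.

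\begin{property}[\textit{Stability under Dempster's rule}]
Let $m'$ be a relative $\eps$-approximation of $m$, with $\eps<1$, and let $m\oplus m_0$ be defined. Then the plausibilities of $m'\oplus m_0$ and $m\oplus m_0$ differ by a factor of at most $(1+\eps)/(1-\eps)$. Indeed, before normalization the plausibility of $A$ is $\sum_F m_0(F)\Pl(A\cap F)$.
\end{property}

\subsection{\textbf{Matrix norms}}\label{sec:norms}

For a real $M\times M$ matrix $B$, let $\|B\|_1$ be the sum of its singular values \textit{divided by $M$}. Let $\gamma_2(B)$ be the minimum of $\max_x\|u_x\|\cdot\max_{x'}\|v_{x'}\|$ over all representations $B[x,x']=\langle u_x,v_{x'}\rangle$ in a Hilbert space. This is a norm (see e.g. \cite{gamma}). With $\circ$ the entrywise product, we have
\[
|B[x,x']|\le\gamma_2(B),\qquad \|B\|_1\le\gamma_2(B),\qquad \gamma_2(B\circ B')\le\gamma_2(B)\gamma_2(B').
\]
The first two facts follow from the Cauchy-Schwarz inequality, and the third from tensor products. The all-ones matrix has $\gamma_2$ norm 1.

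\section{\textbf{Approximation by few focal points}}\label{sec:fp}

Section \ref{sec:int} explains the approach. Section \ref{sec:thin} constructs the approximation and section \ref{sec:opt} shows that it is optimal. Section \ref{sec:out} deals with outer approximations, and section \ref{sec:prac} with algorithms.

\subsection{\textbf{Problem statement and intuition}}\label{sec:int}

Write a focal point as an intersection $G_1\cap\dots\cap G_d$ from which no set can be dropped. Then there are states $\omega_1,\dots,\omega_d$ such that $\omega_j\in G_i$ if and only if $i\ne j$. This is the pattern of Example \ref{ex:co}. In formal concept analysis it is called a contranominal scale, and it is known to govern the size of intersection-closed families \cite{albano}.

The pattern is fragile. It is specified by $2d$ choices, but it requires $d(d-1)$ memberships. Deleting each membership with probability $\delta$ therefore destroys all large patterns. Plausibility, on the other hand, is robust: a focal set that meets $A$ still does so with probability at least $1-\delta$. This difference gives the upper bound. The harder task is to show that no other modification of the focal sets does substantially better.

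\subsection{\textbf{Thinning focal sets}}\label{sec:thin}

\begin{lemma}[\textit{Intersections of thinned sets}]\label{lem:thin}
Let $C,F_1,\dots,F_k\subseteq\Omega$ and $0<\delta<1$. Form $G_j$ from $F_j$ by deleting each state with probability $\delta$, all deletions being independent. One prescribed state of each $F_j$ may be exempted from deletion. The expected number of distinct sets $C\cap\bigcap_{j\in J}G_j$, where $J\subseteq\{1,\dots,k\}$, is at most
\[
\exp\left(1+\frac{(\ln(nk)+2)^2}{4\delta}\right).
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:thin}.\end{proof}

We combine thinning with the importance sampling used for unions of events and for coverage functions \cite{klm,moral,sketch}.

\begin{definition}[\textit{Thinned sample}]\label{def:sample}
Let $m$ have core $C$, and put $\sigma(F)=\sum_{\omega\in F}1/\pl(\omega)$ for $F\subseteq C$. Independently for $j=1,\dots,k$:
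\begin{itemize}
\item draw $\omega$ uniformly in $C$, then draw $F_j$ from $m$ conditionally on $\omega\in F_j$;
\item delete each state of $F_j$ independently with probability $\delta$, obtaining $G_j$;
\item give $G_j$ the mass $a_j=|C|/(k\sigma(F_j))$.
\end{itemize}
Finally, give $C$ the mass $a_0=\delta\min_{\omega\in C}\pl(\omega)$, discard empty sets and normalize.
\end{definition}

\begin{theorem}[\textit{Quasi-polynomial approximation}]\label{th:upper}
Let $0<\eps\le1$.
\begin{itemize}
\item[(i)] Every mass function has a decomposable relative $\eps$-approximation $m'$ with $O(n^2/\eps^2)$ focal sets and
\[
W(m')\le\FP(m')\le\exp\big(O(\eps^{-1}\ln^2(n/\eps))\big).
\]
\item[(ii)] Every mass function with $k$ focal sets has an inner relative $\eps$-approximation $m'$ with $\FP(m')\le\exp\big(O(\eps^{-1}\ln^2(kn/\eps))\big)$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

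\subsection{\textbf{Optimality of the number of focal points}}\label{sec:opt}

In general, the focal sets of an approximation need not resemble the original ones. We force a resemblance by attaching a private state to each focal set.

\begin{definition}[\textit{Labelled mass function}]
Let $F_1,\dots,F_k\subseteq V\subseteq\Omega$, and let $\lambda_1,\dots,\lambda_k$ be distinct states outside $V$, called \textit{labels}. The \textit{labelled mass function} of $F_1,\dots,F_k$ gives mass $1/k$ to each set $F_j\cup\{\lambda_j\}$.
\end{definition}

\begin{example}\label{ex:select}
Take $|V|=k$, and let the $F_j$ be the sets $V\setminus\{v\}$. An absolute $\eps$-approximation that only uses original focal sets must keep at least $(1-\eps)k$ of them, since the missing labels get plausibility 0. It thus has at least $2^{(1-\eps)k}-1$ focal points. Yet replacing each $F_j$ by $V$ changes no plausibility by more than $1/k$, and leaves $k+1$ focal points.
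\end{example}

\begin{lemma}[\textit{Reading the label}]\label{lem:label}
Let $m'$ be an absolute $\eps$-approximation of the labelled mass function of $F_1,\dots,F_k$, and let $X'\sim m'$. There is an index $Y\in\{1,\dots,k\}$, determined by $X'$, such that for all $T\subseteq\{1,\dots,k\}$ and all $v\in V$,
\[
\Prob(Y\in T)\le\frac{|T|}{k}+2\eps,\qquad \Prob\big([v\in X']\ne[v\in F_Y]\big)\le8\eps.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:label}.\end{proof}

We apply this to random sets $F_j$ that omit each state with probability proportional to $\eps$. Random families are known to have superpolynomially many intersections on average \cite{sakurai}. What we need is a bound that survives the arbitrary modifications left open by Lemma \ref{lem:label}. We obtain it from the entropy of a random focal point.

\begin{theorem}[\textit{Lower bound for focal points}]\label{th:fp}
For all sufficiently large $n$ and all $n^{-1/2}\le\eps\le\eps_0$, there is a mass function with at most $n/2$ focal sets, every absolute $\eps$-approximation $m'$ of which satisfies
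\[
\FP(m')\ge\exp\big(c\,\eps^{-1}\ln^2 n\big).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:fp}.\end{proof}

In this range, the worst-case number of focal points required is therefore $\exp(\Theta(\eps^{-1}\ln^2n))$.

\subsection{\textbf{Outer approximations}}\label{sec:out}

Outer approximations \cite{dubois,innerouter} are attractive because they never assert more belief than the original does. One might expect Theorem \ref{th:upper}(ii) to have an outer counterpart, obtained by adding states. It has none, because of the dense Ruzsa-Szemer\'edi graphs of Alon, Moitra and Sudakov \cite{ams}.

\begin{theorem}[\textit{Cost of outer approximations}]\label{th:outer}
For arbitrarily large $n$, there is a mass function with $n/2$ focal sets, every outer absolute $\frac1{10}$-approximation $m'$ of which satisfies $\FP(m')\ge2^{n^{1-o(1)}}$.
\end{theorem}
\begin{proof}See Appendix \ref{app:outer}.\end{proof}

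\subsection{\textbf{From theory to practice}}\label{sec:prac}

A thinned sample can be drawn from a Dempster combination without computing that combination. Moreover, Lemma \ref{lem:thin} applies to the samples of several sources at once. Below, we count arithmetic operations and random draws.

\begin{corollary}[\textit{Many sources}]\label{cor:alg}
Let $m_1,\dots,m_s$ be given by their focal sets and masses, and let $0<\eps\le1$. Each of the following can be computed, with probability at least $3/4$, in a number of operations polynomial in the input size and $1/\eps$.
\begin{itemize}
\item[(i)] An approximation of $m_1\oplus\dots\oplus m_s$ as in Theorem \ref{th:upper}(i), if this combination is defined. Its conjunctive decomposition takes $\exp(O(\eps^{-1}\ln^2(n/\eps)))$ further operations.
\item[(ii)] Decomposable relative $\eps$-approximations $m'_1,\dots,m'_s$ of the sources whose cautious combination, in the sense of \cite[Section 4.2]{focal}, takes $\exp(O(\eps^{-1}\ln^2(sn/\eps)))$ further operations, if the cores have a common state.
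\end{itemize}
\end{corollary}
\begin{proof}See Appendix \ref{app:alg}.\end{proof}

Statement (ii) gives the exact cautious combination of slightly perturbed sources. We do not claim that it is close to the cautious combination of the original sources.

\section{\textbf{Implications for the conjunctive decomposition}}\label{sec:w}

Theorem \ref{th:fp} leaves open the possibility of an approximation with very few weights and very many focal points. Section \ref{sec:wl} limits this possibility. Section \ref{sec:neg} measures the cost of keeping masses nonnegative.

\subsection{\textbf{Approximation by few weights}}\label{sec:wl}

By Eq. \ref{eq:w}, weights are the coefficients of $\ln q$. Our lower bounds come from the fact that the logarithm cannot be continued around a zero. A related qualitative obstruction appears for quasi-infinitely divisible distributions, whose characteristic functions cannot vanish \cite{lps}. We need the following quantitative form.

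\begin{lemma}[\textit{Interpolating the logarithm on an annulus}]\label{lem:log}
Let $D$ be sufficiently large, and let $f$ be holomorphic on $D/100<|z|<D/10$. Suppose that, for some real $a$, we have $f(z)=\ln(z/D)$ at every point of $(a+\mathbb Z)\cap[D/40,D/20]$. Then $\sup|f|\ge e^{cD}$.
\end{lemma}
\begin{proof}See Appendix \ref{app:log}.\end{proof}

Each weight contributes a term of rank at most one to any matrix with entries $\ln q(E\cup E')$. It thus suffices to find a matrix whose entrywise logarithm keeps a large rank under perturbation. For two words $x,x'$ of length $D$, let $s(x,x')$ be the number of positions at which they agree.

\begin{lemma}[\textit{Rank of a perturbed logarithm}]\label{lem:rank}
Let $p=101$, $\alpha=p^{-2}$ and $\beta=100\alpha$. Let $D$ be sufficiently large and $N\ge4p$. For any real matrix $\Delta$ indexed by $\{1,\dots,N\}^D$ with $\gamma_2(\Delta)\le\alpha/2$, the matrix
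\[
L[x,x']=\ln\Big(\alpha+\beta\,\frac{s(x,x')}{D}+\Delta[x,x']\Big)
\]
has rank at least $(N/(2p))^{cD}$.
\end{lemma}
\begin{proof}See Appendix \ref{app:rank}.\end{proof}

The proof uses Lemma \ref{lem:log} to show that $\|L\|_1$ is exponential in $D$, and then shows that a small number of singular values cannot account for this norm. Labels supply the hypothesis on $\Delta$.

\begin{theorem}[\textit{Lower bound for weights}]\label{th:weights}
For all $1/n\le\eps\le\eps_0$, there is a mass function with at most $n$ focal sets, every decomposable absolute $\eps$-approximation $m'$ of which satisfies
\[
W(m')\ge(2\eps n)^{c/\eps}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:weights}.\end{proof}

Nothing is assumed about the number of focal sets of $m'$, the sets that carry its weights, or the values of these weights.

\subsection{\textbf{Why pruning weights creates negative masses}}\label{sec:neg}

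Call \textit{weight list} any function $w:2^\Omega\to(0,\infty)$ whose values have product 1. It defines $q_w(E)=\prod_{F\supseteq E}w(F)^{-1}$. Its masses $m_w$ are determined by $q_w(E)=\sum_{F\supseteq E}m_w(F)$. They sum to 1, but may be negative.

\begin{theorem}[\textit{Cost of nonnegativity}]\label{th:negative}
\leavevmode
\begin{itemize}
\item[(i)] For each $0<\eps\le1$, there is a constant $K_\eps$ such that every commonality function $q$ admits a weight list $w$ with at most $K_\eps n$ nontrivial weights and $\max_E|q_w(E)-q(E)|\le\eps$.
\item[(ii)] Let $q$ be as in Example \ref{ex:co}, with $n$ sufficiently large. Every weight list $w$ with $\max_E|q_w(E)-q(E)|\le10^{-4}$ and $m_w\ge0$ has at least $2^{cn}$ nontrivial weights.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:negative}.\end{proof}

So the negative mass met in \cite[Section 4.3]{focal} reflects a general obstacle. For Example \ref{ex:co}, short weight lists with accurate commonalities exist, but all of them have a negative mass, however their sets and values are chosen.

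\subsection{\textbf{Discussions}}

Our bounds match for focal points, but not for weights. For $n^{-1/2}\le\eps\le\eps_0$, the logarithm of the worst-case number of weights lies between $\Omega(\eps^{-1}\ln n)$ and $O(\eps^{-1}\ln^2n)$. We have not closed this gap. In addition, the results are asymptotic and the constants have not been optimized, so the guarantee of Theorem \ref{th:upper} improves on $2^n$ only for large frames.

\section{\textbf{Conclusions and Perspectives}}\label{sec:concl}

At any fixed relative accuracy on plausibilities, every belief function can be handled on quasi-polynomially many focal points. For sufficiently small fixed error, the order of the exponent cannot be improved. Weights do not provide a polynomial bound whose degree is independent of the accuracy. Requiring an outer approximation, or accurate commonalities with nonnegative masses, brings back an essentially exponential cost.

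The main remaining question is whether, for each fixed $\eps$, polynomially many weights suffice. By Theorem \ref{th:weights}, the degree would have to grow at least like $1/\eps$.

\begin{thebibliography}{99}
\bibitem{shafer} G. Shafer, \textit{A Mathematical Theory of Evidence}, Princeton University Press, 1976.
\bibitem{smets} P. Smets, The canonical decomposition of a weighted belief, Proc. IJCAI, 1995.
\bibitem{cautious} T. Den{\oe}ux, Conjunctive and disjunctive combination of belief functions induced by nondistinct bodies of evidence, Artificial Intelligence 172 (2008).
\bibitem{kennes} R. Kennes, Computational aspects of the M\"obius transformation of graphs, IEEE Trans. Systems, Man, and Cybernetics 22 (1992).
\bibitem{focal} M. Chaveroche, F. Davoine, V. Cherfaoui, Focal points and their implications for M\"obius transforms and Dempster-Shafer Theory, Information Sciences 555 (2021).
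\bibitem{gretsi} M. Chaveroche, F. Davoine, V. Cherfaoui, Efficient exact computation of the conjunctive and disjunctive decompositions of D-S Theory for information fusion: Translation and extension, arXiv:2107.06329.
\bibitem{tessem} B. Tessem, Approximations for efficient computation in the theory of evidence, Artificial Intelligence 61 (1993).
\bibitem{dubois} D. Dubois, H. Prade, Consonant approximations of belief functions, Int. J. Approximate Reasoning 4 (1990).
\bibitem{innerouter} T. Den{\oe}ux, Inner and outer approximation of belief structures using a hierarchical clustering approach, Int. J. Uncertainty, Fuzziness and Knowledge-Based Systems 9 (2001).
\bibitem{afifi} S. Afifi, Decision-aware approximation of belief functions for evidential combinatorial optimization, arXiv:2608.10650.
\bibitem{sketch} A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, T. Roughgarden, Sketching valuation functions, Proc. SODA, 2012.
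\bibitem{norms} A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford, Sparsifying sums of norms, arXiv:2305.09049.
\bibitem{gamma} N. Linial, S. Mendelson, G. Schechtman, A. Shraibman, Complexity measures of sign matrices, Combinatorica 27 (2007).
\bibitem{albano} A. Albano, B. Chornomaz, Why concept lattices are large: extremal theory for generators, concepts, and VC-dimension, Int. J. General Systems 46 (2017).
\bibitem{klm} R. M. Karp, M. Luby, N. Madras, Monte-Carlo approximation algorithms for enumeration problems, J. Algorithms 10 (1989).
\bibitem{moral} S. Moral, N. Wilson, Importance sampling Monte-Carlo algorithms for the calculation of Dempster-Shafer belief, Proc. IPMU, 1996.
\bibitem{sakurai} T. Sakurai, On formal concepts of random formal contexts, Information Sciences 578 (2021).
\bibitem{ams} N. Alon, A. Moitra, B. Sudakov, Nearly complete graphs decomposable into large induced matchings and their applications, J. European Math. Soc. 15 (2013).
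\bibitem{lps} A. Lindner, L. Pan, K. Sato, On quasi-infinitely divisible distributions, Trans. Amer. Math. Soc. 370 (2018).
\bibitem{szegedy} J. L. X. Li, B. Szegedy, On the logarithmic calculus and Sidorenko's conjecture, arXiv:1107.1153.
\bibitem{minsky} M. Minsky, S. Papert, \textit{Perceptrons}, MIT Press, 1969.
\bibitem{klmy} A. Knop, S. Lovett, S. McGuire, W. Yuan, Log-rank and lifting for AND-functions, arXiv:2010.08994.
\end{thebibliography}

\begin{appendices}
\section{Proofs}

\subsection{\textbf{Lemma \ref{lem:thin}}}\label{app:thin}
\begin{proof}
Represent each intersection by an inclusion-minimal index set $J$, and let $d=|J|$. By minimality, for each $j\in J$ there is a state $\omega_j\in C\setminus G_j$ that lies in $G_i$ for all $i\in J\setminus\{j\}$. These states are distinct.

There are at most $(nk)^d/d!$ choices of $J$ and $(\omega_j)_{j\in J}$. For a fixed choice, the $d(d-1)$ conditions $\omega_j\in G_i$ concern distinct memberships, at most $d$ of which are exempt from deletion. They all hold with probability at most $e^{-\delta d(d-2)}$, a bound that is trivial for $d\le2$. The expected number of intersections is thus at most
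\[
\sum_{d\ge0}\frac1{d!}\exp\big(d(\ln(nk)+2)-\delta d^2\big)\le e\cdot\exp\left(\frac{(\ln(nk)+2)^2}{4\delta}\right).\qedhere
\]
\end{proof}

\subsection{\textbf{Theorem \ref{th:upper}}}\label{app:upper}
\begin{proof}
Put $\delta=\eps/8$. We use the following form of Bernstein's inequality. A sum of independent variables in $[0,b]$, with expectation at most $\mu$, deviates from its expectation by more than $\delta\mu$ with probability at most $2\exp(-\delta^2\mu/(3b))$.

(i) Let $m'$ be a thinned sample with $k=\lceil3n(n+4)/\delta^2\rceil$. If $A\cap C=\emptyset$, then $\Pl'(A)=\Pl(A)=0$. Fix a set $A$ that meets $C$, and let $Z_A=\sum_{j=1}^k a_j[G_j\cap A\ne\emptyset]$. Since $\Prob(F_j=F)=m(F)\sigma(F)/|C|$, we have
\[
\mathbb E Z_A=\sum_F m(F)\big(1-\delta^{|F\cap A|}\big)\in\big[(1-\delta)\Pl(A),\ \Pl(A)\big].
\]
If $F_j$ contains some $\omega\in A$, then $\sigma(F_j)\ge1/\pl(\omega)\ge1/\Pl(A)$. So each term of $Z_A$ lies in $[0,n\Pl(A)/k]$. By a union bound, $|Z_A-\mathbb EZ_A|\le\delta\Pl(A)$ holds for all $A$, except with probability $2^{n+1}e^{-n-4}\le1/25$.

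On this event, since $a_0\le\delta\Pl(A)$, the plausibility of $A$ before normalization lies between $(1-2\delta)\Pl(A)$ and $(1+2\delta)\Pl(A)$. This applies to $A=\Omega$ as well, so
\[
1-\eps\le\frac{1-2\delta}{1+2\delta}\le\frac{\Pl'(A)}{\Pl(A)}\le\frac{1+2\delta}{1-2\delta}\le1+\eps.
\]
The core of $m'$ is $C$ and has positive mass, so $m'$ is decomposable. Apply Lemma \ref{lem:thin} conditionally on $F_1,\dots,F_k$. By Markov's inequality, $\FP(m')$ exceeds ten times the bound of that lemma with probability at most $1/10$. Both requirements thus hold with probability at least $3/4$. Property \ref{pr:focal} gives $W(m')\le\FP(m')$.

(ii) Replace each focal set $F$ by $r=\lceil3(n+4)/\delta^2\rceil$ copies of mass $m(F)/r$. Thin the copies independently, exempting one state in each. The result is a mass function with $\Pl'\le\Pl$. The value $\Pl'(A)$ is a sum of independent terms in $[0,\Pl(A)/r]$, with expectation between $(1-\delta)\Pl(A)$ and $\Pl(A)$. As above, $\Pl'\ge(1-2\delta)\Pl$ except with probability $1/25$. Lemma \ref{lem:thin}, applied to the $kr$ copies, and Markov's inequality finish the proof.
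\end{proof}

\subsection{\textbf{Lemma \ref{lem:label}}}\label{app:label}
\begin{proof}
Put $\Lambda_T=\{\lambda_j:j\in T\}$, so that $\Pl(\Lambda_T)=|T|/k$. Let $Y$ be the least $j$ with $\lambda_j\in X'$, or 1 if $X'$ contains no label. The latter happens with probability at most $\eps$. Hence $\Prob(Y\in T)\le\Pl'(\Lambda_T)+\eps\le|T|/k+2\eps$.

By inclusion-exclusion, $X'$ contains labels both inside and outside $\Lambda_T$ with probability at most $(1+2\eps)-(1-\eps)=3\eps$. So the events $Y\in T$ and $X'\cap\Lambda_T\ne\emptyset$ differ with probability at most $4\eps$.

Now take $T=\{j:v\in F_j\}$. The sets $\{v\}$, $\Lambda_T$ and $\{v\}\cup\Lambda_T$ all have plausibility $|T|/k$. So the events $v\in X'$ and $X'\cap\Lambda_T\ne\emptyset$ differ with probability
\[
2\Pl'(\{v\}\cup\Lambda_T)-\Pl'(\{v\})-\Pl'(\Lambda_T)\le4\eps.
\]
Adding the two errors gives $8\eps$.
\end{proof}

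\subsection{\textbf{Theorem \ref{th:fp}}}\label{app:fp}
\begin{proof}
Let $N=\lfloor n/2\rfloor$, $|V|=N$ and $\zeta=2048\eps$. For $\eps_0$ small enough, $N^{-1/2}\le\zeta\le1/12$. We note $\Ent$ the Shannon entropy in natural units.

\textit{The mass function.} Put each pair of $V\times\{1,\dots,N\}$ into a set $Z$, independently with probability $\zeta$. Let $F_j=\{v:(v,j)\notin Z\}$ and $r=\lceil N^{0.6}\rceil$. By Chernoff's bounds, except with probability $Ne^{-\zeta N/3}+N^{2r}e^{-\zeta r^2/8}=o(1)$:
\begin{itemize}
\item[(a)] $|F_j|\ge(1-2\zeta)N$ for all $j$;
\item[(b)] $|Z\cap(S\times T)|\ge\zeta r^2/2$ whenever $|S|=|T|=r$.
\end{itemize}
Fix such a $Z$, and let $m$ be the labelled mass function of $F_1,\dots,F_N$.

Property (b) has the following consequence.
\begin{itemize}
\item[(c)] If a random state $v\in V$ and a random index $j$ are independent and both have entropy at least $0.9\ln N$, then $\Prob((v,j)\in Z)\ge\zeta/8$.
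\end{itemize}
Indeed, suppose that the values of probability above $N^{-0.7}$ carry total mass $a$. The entropy is then at most $\ln2+(1-0.3a)\ln N$, so $a\le1/2$ for large $N$. Conditioned on the other values, the distribution has all probabilities at most $2N^{-0.7}\le1/r$. It is therefore a mixture of uniform distributions on sets of size $r$. Applying this to both variables, (b) gives the lower bound $\frac12\cdot\frac12\cdot\frac\zeta2$.

\textit{The approximation.} Let $m'$ be an absolute $\eps$-approximation of $m$. Call $j$ \textit{good} if some focal set of $m'$ has a trace $G_j$ on $V$ with
\[
|G_j\,\triangle\,F_j|\le32\eps N=\zeta N/64,
\]
and fix one such $G_j$ for each good $j$. By Lemma \ref{lem:label} and Markov's inequality, $Y$ is good with probability at least $3/4$. So there are at least $(3/4-2\eps)N\ge N/2$ good indices. For these, $|G_j|\ge(1-3\zeta)N\ge e^{-4\zeta}N$.

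\textit{A random focal point.} Let $d=\lfloor\ln N/(200\zeta)\rfloor$. Draw a uniform good index $I$, and then $\mathbf v=(v_1,\dots,v_d)$ uniformly in $G_I^d$. This type of sampling is familiar from entropy proofs of Sidorenko's inequality \cite{szegedy}. Let $R$ be the intersection of all the $G_j$ that contain $v_1,\dots,v_d$. It is the trace on $V$ of a focal point of $m'$, so $\ln\FP(m')\ge\Ent(R)$.

A set $G_j$ contains $v_1,\dots,v_d$ if and only if it contains $R$. On the tuples $\mathbf v$ with $R=\rho$, the probability of $(j,\mathbf v)$ is therefore proportional to $|G_j|^{-d}[\rho\subseteq G_j]$, which does not depend on $\mathbf v$. Hence $I$ and $\mathbf v$ are independent given $R$.

We have $\Ent(\mathbf v\mid I)\ge d(\ln N-4\zeta)$, so the mutual information of $I$ and $\mathbf v$ is at most $4\zeta d\le0.02\ln N$. For large $N$, this gives
\[
\Ent(I\mid R)\ge\Ent(I\mid\mathbf v)\ge\ln(N/2)-0.02\ln N\ge0.975\ln N.
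\]
By Markov's inequality, the values $\rho$ with $\Ent(I\mid R=\rho)<0.9\ln N$ have total probability at most $1/4$.

On the other hand, $\Prob((v_1,I)\in Z)=\Prob(v_1\in G_I\setminus F_I)\le\zeta/32$. By (c), the values $\rho$ for which both $\Ent(I\mid R=\rho)$ and $\Ent(v_1\mid R=\rho)$ are at least $0.9\ln N$ have total probability at most $1/4$.

So $\Ent(v_1\mid R=\rho)<0.9\ln N$ with probability at least $1/2$, and $\Ent(v_1\mid R)\le0.95\ln N$. The same holds for each $v_i$ by symmetry. Since $R$ is a function of $\mathbf v$,
\[
\Ent(R)=\Ent(\mathbf v)-\Ent(\mathbf v\mid R)\ge d(\ln N-4\zeta)-0.95\,d\ln N\ge0.04\,d\ln N
\]
for large $N$. This is at least $c\,\eps^{-1}\ln^2n$.
\end{proof}

\subsection{\textbf{Theorem \ref{th:outer}}}\label{app:outer}
\begin{proof}
We use the following result of \cite{ams}. For arbitrarily large $N$, there is a graph on $N$ vertices with $\binom N2-o(N^2)$ edges, whose edges are partitioned into induced matchings, each of size $N^{1-o(1)}$. A matching is \textit{induced} if no other edge joins two of its vertices.

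Let $V$ be the vertex set. For $j\in V$, let $F_j$ be the set of vertices not adjacent to $j$, including $j$. Let $m$ be the labelled mass function of these sets, on $n=2N$ states. Let $m'$ be an outer absolute $\frac1{10}$-approximation.

Since $\Bel'\le\Bel$, each focal set of $m'$ contains a focal set of $m$. So we can choose an index $Y$, determined by $X'$, with $F_Y\cup\{\lambda_Y\}\subseteq X'$. Then $\Prob(Y\in T)\le\Pl'(\{\lambda_j:j\in T\})\le|T|/N+1/10$ for all $T$. Moreover, for large $N$,
\[
\mathbb E|X'\cap V|=\sum_{v\in V}\pl'(v)\le o(N)+N/10\le N/8,
\]
so $|X'\cap V|\le N/4$ with probability at least $1/2$. Hence, for at least $0.4N$ indices $j$, we can fix a focal set $G_j\supseteq F_j$ of $m'$ with $|G_j\cap V|\le N/4$.

For these $j$, mark the pairs $(j,v)$ with $v\in V\setminus G_j$. There are at least $0.3N^2$ marked pairs, and each is an oriented edge of the graph. As there are at most $N^2$ oriented edges, some matching $M$ of the partition has at least $0.6|M|$ marked pairs among its $2|M|$ oriented edges.

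Let $(j,v)$ and $(j',v')$ be two distinct such pairs. Then $v'\ne v$, and $v$ is the only neighbor of $j$ among the vertices of $M$. So $v'\in F_j\subseteq G_j$, while $v\notin G_j$. Distinct subfamilies of these sets $G_j$ therefore have distinct intersections, and $\FP(m')\ge2^{0.6|M|}-1$.
\end{proof}

\subsection{\textbf{Corollary \ref{cor:alg}}}\label{app:alg}
\begin{proof}
(i) For the combination, $\pl(\omega)$ is proportional to $\prod_i\pl_i(\omega)$. The unknown common factor multiplies all of $a_0,\dots,a_k$ in Definition \ref{def:sample}, so it disappears on normalization. To sample the combination conditionally on containing $\omega$, sample each source conditionally on containing $\omega$ and intersect. A thinned sample can thus be drawn in polynomially many operations. It succeeds with probability at least $3/4$ by Appendix \ref{app:upper}. Its focal points are listed by repeatedly intersecting known ones with focal sets, and Property \ref{pr:focal} gives the weights.

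(ii) Draw an independent thinned sample of each source, with $\delta=\eps/8$ and $k=\lceil3n(n+4+\ln s)/\delta^2\rceil$. All are relative $\eps$-approximations, except with probability $1/25$. The rule of \cite[Section 4.2]{focal} intersects all focal sets with the common part $C$ of the cores. It then takes the pointwise minimum of the weights on the proper subsets of $C$.

Let $\mathcal L$ consist of the intersections of $C$ with subfamilies of the $sk$ thinned sets. By Lemma \ref{lem:thin}, $|\mathcal L|\le\exp(O(\eps^{-1}\ln^2(sn/\eps)))$, except with probability $1/10$. By Property \ref{pr:focal}, all the weight functions equal 1 outside $\mathcal L$, and so does their minimum. The whole computation therefore takes place on $\mathcal L$.
\end{proof}

\subsection{\textbf{Lemma \ref{lem:log}}}\label{app:log}
\begin{proof}
We may assume that $f$ is bounded. Consider the rectangles
\begin{align*}
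\mathcal R&=\{u:\ -\ln100<\mathrm{Re}\,u<-\ln10,\ |\mathrm{Im}\,u|<7\},\\
\mathcal K&=\{u:\ -\ln40\le\mathrm{Re}\,u\le-\ln20,\ 0\le\mathrm{Im}\,u\le2\pi\}.
\end{align*}
Fix a conformal map $\tau$ from $\mathcal R$ onto the unit disc. As $\mathcal K$ is a compact subset of $\mathcal R$, the absolute constant
\[
\kappa=\max_{u,v\in\mathcal K}\left|\frac{\tau(u)-\tau(v)}{1-\overline{\tau(v)}\tau(u)}\right|
\]
is less than 1.

The function $\Psi(u)=f(De^u)-u$ is holomorphic on $\mathcal R$, where $|\Psi|\le\sup|f|+9$. It has $r\ge D/40-1$ distinct real zeros $u_1,\dots,u_r$ in $\mathcal K$. Divide $\Psi\circ\tau^{-1}$ by the Blaschke product with zeros $\tau(u_1),\dots,\tau(u_r)$. The maximum principle gives $|\Psi|\le\kappa^r(\sup|f|+9)$ on $\mathcal K$.

Now $u_1+2\pi\mathrm i\in\mathcal K$, and $\Psi(u_1+2\pi\mathrm i)=-2\pi\mathrm i$. Hence $\sup|f|\ge2\pi\kappa^{-r}-9$, which is at least $e^{cD}$ for large $D$.
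\end{proof}

\subsection{\textbf{Lemma \ref{lem:rank}}}\label{app:rank}
\begin{proof}
Put $G(s)=\alpha+\beta s/D$. Powers, inverses and logarithms of matrices are entrywise, and a scalar stands for a constant matrix. For a matrix $B$, let $\overline B(s)$ be the mean of its entries with $s(x,x')=s$. This is a matrix form of the symmetrization of \cite{minsky}.

\textit{Step 1: extending means to complex arguments.} We claim that for any $B$ there is a polynomial $\widetilde B$ such that $\widetilde B(s)=\overline B(s)$ for all integers $0\le s\le D/8$, and $|\widetilde B(s)|\le3\|B\|_1$ for all complex $s$ with $|s|\le D/8$.

For complex $|y|\le1/2$, let $T_y$ be the $N\times N$ matrix with $y$ on the diagonal and $(1-y)/(N-1)$ elsewhere. It is normal, with eigenvalues 1 and $y-(1-y)/(N-1)$. So its operator norm, and that of $T_y^{\otimes D}$, is 1. By the duality between the operator and trace norms, the polynomial
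\[
\Phi(y)=N^{-D}\sum_{x,x'}B[x,x']\,T_y^{\otimes D}[x,x']=\sum_{s=0}^D\binom Ds y^s(1-y)^{D-s}\,\overline B(s)
\]
satisfies $|\Phi(y)|\le\|B\|_1$ for $|y|\le1/2$.

Write $\overline B(s)=\sum_{j=0}^Db_j(s)_j/(D)_j$. The factorial moments of the binomial distribution give $\Phi(y)=\sum_jb_jy^j$, so $|b_j|\le2^j\|B\|_1$ by Cauchy's estimate. Let $\widetilde B(s)=\sum_{j\le D/8}b_j(s)_j/(D)_j$. The omitted terms vanish at the integers $0\le s\le D/8$. Furthermore,
\begin{align}\label{eq:falling}
\left|\frac{(s)_j}{(D)_j}\right|\le\left(\frac27\right)^j\qquad\text{for }|s|\le D/8\text{ and }j\le D/8.
\end{align}
The claim follows, since $\sum_j(4/7)^j<3$.

\textit{Step 2: $\|L\|_1$ is large.} For each integer $0\le s\le D$, the series of the logarithm gives
\[
\overline L(s)=\ln G(s)+\sum_{i\ge1}\frac{(-1)^{i-1}}{i\,G(s)^i}\,\overline{\Delta^i}(s).
\]
Put $z=s+D/100$, so that $G(s)=\beta z/D$. On the annulus $D/100<|z|<D/10$, we have $|s|\le D/8$ and $|G(s)|>\alpha$. Since $\|\Delta^i\|_1\le\gamma_2(\Delta)^i\le(\alpha/2)^i$, the function
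\[
f(z)=\widetilde L(s)-\ln\beta-\sum_{i\ge1}\frac{(-1)^{i-1}}{i\,G(s)^i}\,\widetilde{\Delta^i}(s)
\]
is holomorphic there, with $|f|\le3\|L\|_1+|\ln\beta|+3\ln2\le3\|L\|_1+7$. It equals $\ln(z/D)$ at the points of $(D/100+\mathbb Z)\cap[D/40,D/20]$. By Lemma \ref{lem:log}, there is an absolute constant $0<c_1\le1$ such that
\begin{align}\label{eq:large}
3\|L\|_1+7\ge e^{c_1D}.
\end{align}

\textit{Step 3: this norm needs many singular values.} For $0\le j\le D$, let
\[
A_j=\sum_{i=0}^j(-1)^{j-i}\binom ji\ln(G(i)+\Delta).
\]
For $S\subseteq\{1,\dots,D\}$, let $I_S[x,x']$ indicate that $x$ and $x'$ agree on $S$. It is a Gram matrix of unit vectors, so $\gamma_2(I_S)\le1$. Newton's formula gives $L[x,x']=\sum_j\binom{s(x,x')}{j}A_j[x,x']$, that is,
\begin{align}\label{eq:newton}
L=\sum_S I_S\circ A_{|S|}.
\end{align}
For $j\ge1$, the integral form of a finite difference reads
\[
A_j=(-1)^{j-1}(j-1)!\,(\beta/D)^j\int_{[0,1]^j}\big(G(u_1+\dots+u_j)+\Delta\big)^{-j}\,du.
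\]
For $u\ge0$, the geometric series gives $\gamma_2((G(u)+\Delta)^{-1})\le2/\alpha$. So $\binom Dj\gamma_2(A_j)\le(2\beta/\alpha)^j\le(2p)^j$ for $j\ge1$. Also, $\gamma_2(A_0)\le|\ln\alpha|+\ln2\le2p$. Thus, for all $j$,
\[
\binom Dj\gamma_2(A_j)\le(2p)^{j+1}.
\]

Let $t=\lfloor c_1D/(2\ln(2p))\rfloor$. Split Eq. \ref{eq:newton} as $L=L_1+L_2$, where $L_1$ collects the terms with $|S|<t$. Then
\[
\|L_1\|_1\le\gamma_2(L_1)\le2(2p)^t\le2e^{c_1D/2}.
\]
The matrix $I_S\circ A_{|S|}$ is block diagonal, with blocks of size $N^{D-|S|}$ and entries bounded by $\gamma_2(A_{|S|})$. Its operator norm is therefore at most $N^{D-|S|}\gamma_2(A_{|S|})$. Since $N\ge4p$,
\[
N^{-D}\|L_2\|_{\mathrm{op}}\le\sum_{j\ge t}(2p)^{j+1}N^{-j}\le4p\,(2p/N)^t.
\]
Let $\ell$ be the rank of $L$, and $\Pi$ the orthogonal projection onto its column space. With ordinary matrix products, $L=\Pi L_1+\Pi L_2$, and $\Pi L_2$ has rank at most $\ell$. Hence
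\[
\|L\|_1\le2e^{c_1D/2}+4p\,\ell\,(2p/N)^t.
\]
For large $D$, comparison with Eq. \ref{eq:large} yields $\ell\ge(N/(2p))^t$.
\end{proof}

\subsection{\textbf{Theorem \ref{th:weights}}}\label{app:weights}
\begin{proof}
Let $p,\alpha,\beta$ be as in Lemma \ref{lem:rank}, and put $D=\lfloor\alpha^2/(512\eps)\rfloor$. Take $\eps_0\le\alpha/16$ small enough that $D$ is large enough for that lemma. Let $N=p^r$ be the largest power of $p$ with $DN(p+1)\le n$. It exists because $\eps n\ge1$, and
\[
N>\frac{n}{Dp(p+1)}\ge256\,p^2\eps n.
\]
In particular, $N\ge4p$ and $N/(2p)\ge2\eps n$.

\textit{The mass function.} Let $V=\{1,\dots,D\}\times\mathbb F_p^r$. For each triple $j=(l,u,b)\in\{1,\dots,D\}\times\mathbb F_p^r\times\mathbb F_p$, let
\[
F_j=V\setminus\{(l,a):\ u\cdot a\ne b\}.
\]
Let $m$ be the labelled mass function of these $k=DNp$ sets. It uses $DN(p+1)\le n$ states.

For a word $x\in(\mathbb F_p^r)^D$, put $E_x=\{(l,x_l):1\le l\le D\}$. Then $E_x\cup E_{x'}\subseteq F_{(l,u,b)}$ if and only if $u\cdot x_l=u\cdot x'_l=b$. For uniform $(u,b)$, this has probability $1/p=\alpha+\beta$ if $x_l=x'_l$, and $1/p^2=\alpha$ otherwise. So
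\[
q(E_x\cup E_{x'})=\alpha+\beta\,s(x,x')/D.
\]

\textit{The perturbation.} Let $m'$ be a decomposable absolute $\eps$-approximation of $m$, and put $\Delta[x,x']=q'(E_x\cup E_{x'})-q(E_x\cup E_{x'})$. With $Y$ from Lemma \ref{lem:label}, consider the random variables $f_x=[E_x\subseteq X']$ and $g_x=[E_x\subseteq F_Y]$. In $L^2(\Prob)$, they have norm at most 1, and $\|f_x-g_x\|^2\le8\eps D$ by a union bound over $E_x$. We have
\begin{align*}
\Delta[x,x']={}&\langle f_x-g_x,f_{x'}\rangle+\langle g_x,f_{x'}-g_{x'}\rangle\\
&+\sum_j\Big(\Prob(Y=j)-\frac1k\Big)[E_x\subseteq F_j]\,[E_{x'}\subseteq F_j].
\end{align*}
Lemma \ref{lem:label} also gives $\sum_j|\Prob(Y=j)-1/k|\le4\eps$. Therefore
\[
\gamma_2(\Delta)\le2\sqrt{8\eps D}+4\eps\le\alpha/4+\alpha/4=\alpha/2.
\]

\textit{The rank.} In particular, $q'(E_x\cup E_{x'})\ge\alpha/2>0$, so $E_x\cup E_{x'}$ lies in the core of $m'$. By Eq. \ref{eq:w}, the matrix $L$ of Lemma \ref{lem:rank} is
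\[
L[x,x']=\ln q'(E_x\cup E_{x'})=-\sum_F\ln w'(F)\,[E_x\subseteq F]\,[E_{x'}\subseteq F].
\]
Its rank is at most $W(m')$. Lemma \ref{lem:rank} gives $W(m')\ge(N/(2p))^{cD}\ge(2\eps n)^{cD}$, and $D$ is at least a constant multiple of $1/\eps$.
\end{proof}

\subsection{\textbf{Theorem \ref{th:negative}}}\label{app:negative}
\begin{proof}
(i) Choose a polynomial $\sum_ja_jy^j$, depending only on $\eps$, that is within $\eps/8$ of $\ln(y+\eps/4)$ on $[0,1]$. The value $q(E)^j$ is the probability that $E$ lies in the intersection of $j$ independent copies of $X$, this intersection being $\Omega$ for $j=0$. By Hoeffding's inequality and a union bound over the $2^n$ sets $E$, the function $q^j$ is uniformly within $\eps/(8\sum_i|a_i|)$ of an average of $O_\eps(n)$ functions $E\mapsto[E\subseteq F]$.

We thus obtain $h(E)=\sum_Fh_F[E\subseteq F]$, with $O_\eps(n)$ terms, within $\eps/4$ of $\ln(q(E)+\eps/4)$. Then $|e^h-q|\le(1+\eps/4)(e^{\eps/4}-1)+\eps/4\le\eps$. Put $w(F)=e^{-h_F}$ for $F\ne\emptyset$, and choose $w(\emptyset)$ so that $q_w(\emptyset)=1$.

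(ii) Put $\eta=10^{-4}$, and let $\ell$ be the number of nontrivial weights. Let $U$ be the complement of a random set with distribution $m_w$, and let $g(S)=\Prob(U\subseteq S)=q_w(\Omega\setminus S)$. Then
\[
\big|g(S)-|S|/n\big|\le\eta,\qquad \ln g(S)=\sum_{B\subseteq S}h_B,
\]
where $h_B=-\ln w(\Omega\setminus B)$ is nonzero for $\ell\ge1$ sets $B$.

\textit{Nonnegativity makes the masses accurate.} Let $\pi_i=\Prob(|U|=i)$. We have $\pi_0=g(\emptyset)\le\eta$. Averaging $g$ over all $S$ gives
\[
\tfrac12-\eta\le\mathbb E\,2^{-|U|}\le\tfrac14+\tfrac34\pi_0+\tfrac14\pi_1,
\]
so $\pi_1\ge1-7\eta$. Put $r_B=\Prob(U=B)-[\,|B|=1\,]/n$. Evaluating $g$ at $\{\omega:r_{\{\omega\}}>0\}$ shows that the positive $r_B$ with $|B|=1$ sum to at most $\eta$. The other positive $r_B$ sum to at most $7\eta$. Since $\sum_Br_B=0$, we get $\sum_B|r_B|\le16\eta<1/600$.

Thus $g(S)=|S|/n+R(S)$, where $R(S)=\sum_Br_B[B\subseteq S]$. A product of such indicators is again one, so
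\[
R(S)^i=\sum_Br_{i,B}[B\subseteq S]\qquad\text{with}\qquad\sum_B|r_{i,B}|\le600^{-i}.
\]

\textit{From few weights to low degree.} We use a restriction, as is usual for sparse polynomials \cite{klmy}. Let $D=\lfloor n/2\rfloor$ and $t=\lceil\log_2(2\ell)\rceil$. A uniform set $V$ of $D$ states contains a given $B$ with probability at most $2^{-|B|}$. So we can fix a $V$ that contains no $B$ with $h_B\ne0$ and $|B|>t$.

For $B\subseteq V$, the mean of $[B\subseteq S]$ over the subsets $S\subseteq V$ of size $s$ is $(s)_{|B|}/(D)_{|B|}$. Hence the mean of $\ln g(S)$ is a polynomial $P(s)$ of degree at most $t$. If $t>D/50$, we are done, so assume $t\le D/50$.

For integers $s\in[D/40,D/20]$ and $|S|=s$, we have $1/150\le g(S)\le1$, so $|P(s)|\le6$. For large $D$, this interval contains $t+1$ equally spaced integers with spacing $\lfloor D/(50t)\rfloor\ge D/(100t)$. Lagrange interpolation at these points gives, for $|z|<D/10$,
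\[
|P(z)|\le6\left(\frac{D/5}{D/(100t)}\right)^t\frac{2^t}{t!}\le6\,(40e)^t.
\]

\textit{Conclusion.} On the annulus $D/100<|z|<D/10$, we have $n/|z|\le300$. By Eq. \ref{eq:falling}, the function
\[
f(z)=P(z)-\ln\frac Dn-\sum_{i\ge1}\frac{(-1)^{i-1}}{i}\Big(\frac nz\Big)^i\sum_{\substack{B\subseteq V\\|B|\le D/8}}r_{i,B}\frac{(z)_{|B|}}{(D)_{|B|}}
\]
is holomorphic there, with $|f|\le6(40e)^t+2$. At an integer $s\in[D/40,D/20]$, average the expansion of $\ln(s/n+R(S))$ over the subsets $S\subseteq V$ of size $s$. The sets $B$ larger than $D/8$ contribute nothing, so $f(s)=\ln(s/D)$. Lemma \ref{lem:log} now gives $6(40e)^t+2\ge e^{cD}$. Hence $t=\Omega(n)$ and $\ell=2^{\Omega(n)}$.
\end{proof}

\end{appendices}
\end{document}
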